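\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Recursive optimal control with a monotone generator under
$G$-expectation: a short proof of the HJB characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recursive optimal control problem driven by a non-degenerate
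$G$-Brownian motion, with a compact control set, Lipschitz state coefficients
and a Lipschitz terminal cost. The generator is continuous, of linear growth,
Lipschitz in $(x,z)$ and, for every admissible volatility, monotone in $y$. We
give a short proof that the value function satisfies the dynamic programming
principle and is the unique viscosity solution of polynomial growth of the
Hamilton--Jacobi--Bellman equation. This is a theorem of Tang, without its
uniform continuity assumption and with a necessary correction to the way the
$d\langle B\rangle$ term enters the monotonicity condition. We deduce it from
the Lipschitz case using one application of It\^o's formula and one sequence of
generators, lying alternately above and below the given one.
\end{abstract}

\noindent\textbf{MSC-classification}: 60G65, 60H10, 93E20, 49L25

\section{Introduction}

Duffie and Epstein \cite{DE} modelled recursive utility by a backward
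stochastic differential equation (BSDE). For Lipschitz generators, Peng
\cite{P92} showed that the value of the corresponding control problem obeys a
dynamic programming principle and solves a Hamilton--Jacobi--Bellman (HJB)
equation in the viscosity sense. Generators that are only monotone in $y$ were
treated by Pu and Zhang \cite{PZ}, by Zhuo, Dong and Pu \cite{ZDP} and, with
jumps, by Wu and Zhang \cite{WuZ}.

Under volatility uncertainty the noise is a $G$-Brownian motion $B$. The
generator then has two parts, $f\,ds$ and $g^{ij}\,d\langle B^i,B^j\rangle$,
and the equation contains a non-increasing $G$-martingale. The Lipschitz theory
of these $G$-BSDEs is due to Hu, Ji, Peng and Song \cite{HJPS1,HJPS2}; for
monotone generators see Song \cite{S19} and Li and Zhang \cite{LZ}. Hu and Ji
\cite{HJ} studied the value function
\[
 V(t,x)=\essinf_{u\in\cU[t,T]}Y_t^{t,x,u}
\]
of a controlled forward-backward system of this kind with Lipschitz data.

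Tang \cite[Theorem 4.3]{T} states that $V$ remains the unique viscosity
solution of the HJB equation when the generator is monotone in $y$ and
uniformly continuous in $(y,u)$. The proof there, the only one we know, first
rebuilds the Lipschitz theory for monotone generators. It adapts the existence
proof of \cite{S19}, proves a comparison theorem and a priori estimates, and
repeats the arguments of \cite{HJ} for the determinacy of $V$, the dynamic
programming principle and the regularity of $V$. It then reaches the HJB
equation through two successive approximations. For uniqueness it refers to an
adaptation of \cite{ZDP}.

We show that the Lipschitz theory need not be rebuilt. We choose Lipschitz
generators $\phi_k$ with
\[
 |\phi_k-\phi|\le\eps_k(1+|x|+|y|+|z|)^2,\qquad \phi=(f,g),\quad \eps_k\to0,
\]
whose Hamiltonians lie above the given one for even $k$ and below it for odd
$k$. One energy estimate, which uses the monotonicity of $\phi$ alone, shows
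that the costs converge uniformly in the control. The existence and continuity
of $V$, the dynamic programming principle and the viscosity property then pass
to the limit. Uniqueness needs no further estimate: a subsolution lies below
the even approximations of $V$, and a supersolution lies above the odd ones.
The results we quote on BSDEs, control and uniqueness all concern Lipschitz
generators.

Our statement (Theorem \ref{main}, under (A) and (B1)--(B4) below) differs from
Tang's in three ways. First, continuity replaces uniform continuity. Second, we
specify the uniqueness class, which contains all continuous functions of
polynomial growth. Third, monotonicity is imposed on $f+\gamma_{ij}g^{ij}$ for
each possible density $\gamma$ of $\langle B\rangle$, whereas the condition
printed in \cite{T} concerns the unweighted sum $f+g^{ij}$. The two conditions
agree when $g=0$, the case for which the BSDE arguments of \cite{T} are
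written. For general $g$ the theorem is false under the unweighted condition
(Example \ref{counter}).

The individual devices are known. Inf-convolution of generators comes from
Lepeltier and San Mart\'{\i}n \cite{LSM}, and Wang and Zheng \cite{WZ} use upper
and lower approximations for $G$-BSDEs. Reaching the HJB equation by stability
is the strategy of \cite{PZ,ZDP,T}. The It\^o computation follows \cite{HJPS1},
and a similar quadratic error term occurs in the Yosida scheme of \cite{LZ}.
Freezing the variable $y$ is borrowed from Picard schemes for $G$-BSDEs such as
\cite{Liu}. The weighted monotonicity condition has the form used by Hu and
Wang \cite{HW}. Our contribution is to combine these so that one approximation
yields the whole theorem.

Section \ref{sec2} collects the facts we need about $G$-expectation. Section
\ref{sec3} solves the backward equation and proves the dynamic programming
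principle. Section \ref{sec4} proves the main theorem, and Section \ref{sec5}
gives two examples concerning the assumptions.

\section{Preliminaries}\label{sec2}

\subsection{$G$-expectation}

We refer to \cite{P19,DHP} for background. Let $\mathbb S_d$ be the space of
symmetric $d\times d$ matrices and let
\[
 G(A)=\tfrac12\max_{\gamma\in\Gamma}\tr(\gamma A),
\]
where $\Gamma\subset\mathbb S_d$ is compact and convex. As in \cite{T}, $G$ is
non-degenerate: there is $\underline\sigma>0$ with
$\gamma\ge\underline\sigma^2I$ for all $\gamma\in\Gamma$. The canonical process
$B$ on $\Omega_T=C_0([0,T];\R^d)$ is a $G$-Brownian motion under
$\E=\sup_{P\in\mathcal P}E_P$. Quasi-surely (q.s.),
$d\langle B\rangle_s=\gamma_s\,ds$ with $\gamma_s\in\Gamma$.

Put $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. For $0\le t\le\tau\le T$, the spaces
$L^p_G(\Omega_\tau)$, $M^p_G(t,\tau)$, $H^p_G(t,\tau)$ and $S^p_G(t,\tau)$ are
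the usual completions under $\|\cdot\|_p$ and
\[
 \|\eta\|_{M^p}=\Big(\E\int_t^\tau|\eta_s|^pds\Big)^{1/p},\quad
 \|\eta\|_{H^p}=\Big\|\Big(\int_t^\tau|\eta_s|^2ds\Big)^{1/2}\Big\|_p,\quad
 \|\eta\|_{S^p}=\Big\|\sup_{t\le s\le\tau}|\eta_s|\Big\|_p .
\]
We write $(Y,Z,K)\in\mathfrak S^p_G$ if $Y\in S^p_G$, $Z\in H^p_G$, and $K$ is a
non-increasing $G$-martingale with $K_t=0$ and $K_\tau\in L^p_G(\Omega_\tau)$.

The spaces $L_G^p$ and $M_G^p$ are characterized by quasi-continuity and
uniform integrability of the $p$-th power \cite{DHP,HWZ}. The first property is
preserved by continuous maps and the second by domination, which gives the
following.

\begin{lemma}[\cite{DHP,HWZ}]\label{comp}
Let $\eta\in M^1_G$ take values in a closed set $E\subset\R^N$, and let $F$ be
continuous on $[t,\tau]\times E$. If $|F(\cdot,\eta)|$ is dominated by an
element of $M^p_G$, then $F(\cdot,\eta)\in M^p_G$. The same holds for random
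variables and $L^p_G$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.4]{HJPS1}}]\label{mart}
Let $Y\in S^2_G$, and let $K,K'$ be non-increasing $G$-martingales starting
from $0$ with $K_\tau,K'_\tau\in L^2_G(\Omega_\tau)$. Then
$\int_t^\cdot(Y^+dK+Y^-dK')$ is a $G$-martingale.
\end{lemma}

\subsection{$G$-BSDEs with Lipschitz generators}

Repeated indices $i,j$ are summed. For
$a=(a^0,(a^{ij}))\in\R\times\mathbb S_d$ and $\gamma\in\Gamma$, set
\[
 |a|=|a^0|+\sum_{i,j}|a^{ij}|,\qquad a^\gamma=a^0+\gamma_{ij}a^{ij},
\]
and fix $c\ge1$ such that $|a^\gamma|\le c|a|$ for all $a$ and $\gamma$. For a
process $a$ we abbreviate
\[
 a_s\cdot d\Lambda_s=a^0_s\,ds+a^{ij}_s\,d\langle B^i,B^j\rangle_s
 =a_s^{\gamma_s}\,ds .
\]

\begin{theorem}[\cite{HJPS1,HJPS2}]\label{lip}
Let $2\le\alpha<\beta$ and $\xi\in L^\beta_G(\Omega_\tau)$. Let
$\psi(s,\omega,y,z)\in\R\times\mathbb S_d$ be uniformly Lipschitz in $(y,z)$,
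with $\psi(\cdot,y,z)\in M^\beta_G$ for each $(y,z)$. Then
\[
 Y_s=\xi+\int_s^\tau\psi(r,Y_r,Z_r)\cdot d\Lambda_r
 -\int_s^\tau Z_r\,dB_r-(K_\tau-K_s),\qquad s\in[t,\tau],
\]
has a unique solution in $\mathfrak S^\alpha_G$, and
\[
 \|Y\|_{S^\alpha}+\|Z\|_{H^\alpha}
 \le C\big(\|\xi\|_\beta+\|\psi(\cdot,0,0)\|_{M^\beta}\big),
\]
where $C$ depends only on $\alpha,\beta,T,G$ and the Lipschitz constant.
\end{theorem}

The a priori estimates in those papers bound the left side when the bracket is
at most $1$. The linear form follows by scaling, since
$\kappa^{-1}\psi(s,\kappa y,\kappa z)$ has the same Lipschitz constant as
$\psi$.

\section{The recursive optimal control problem}\label{sec3}

\subsection{State equations}

Let $U\subset\R^m$ be compact, and let $\cU[t,\tau]$ be the set of $U$-valued
processes in $M^2_G(t,\tau;\R^m)$. The coefficients $b$, $h^{ij}=h^{ji}$ (with
values in $\R^n$) and $\sigma$ (with values in $\R^{n\times d}$) are defined on
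$[0,T]\times\R^n\times U$. The terminal cost is $\Phi:\R^n\to\R$, and the
generator is
\[
 \phi=(f,(g^{ij})):[0,T]\times\R^n\times\R\times\R^d\times U
 \to\R\times\mathbb S_d .
\]
We assume the following, with constants $L,\mu\ge0$.
\begin{itemize}
\item[\bf(A)] $b,h^{ij},\sigma$ are continuous, and Lipschitz in $(x,u)$
 uniformly in $t$.
\item[\bf(B1)] $\phi$ is continuous.
\item[\bf(B2)] $\Phi$ is Lipschitz, and
 $|\phi(t,x,y,z,u)-\phi(t,x',y,z',u)|\le L(|x-x'|+|z-z'|)$.
\item[\bf(B3)] For every $\gamma\in\Gamma$,
 $(y-y')\big(\phi^\gamma(t,x,y,z,u)-\phi^\gamma(t,x,y',z,u)\big)
 \le\mu|y-y'|^2$.
\item[\bf(B4)] $|\phi(t,x,y,z,u)-\phi(t,x,0,z,u)|\le L(1+|y|)$.
\end{itemize}
By (B1), (B2) and (B4) we may enlarge $L$ so that
\[
 |\phi|\le Lw,\qquad\text{where}\quad w=w(x,y,z)=1+|x|+|y|+|z| .
\]
We call a generator \emph{Lipschitz} if it is continuous, and Lipschitz in
$(x,y,z,u)$ uniformly in $t$. From now on $C$ denotes constants depending only
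on $T$, $G$ and the data above.

\begin{remark}
In \cite{T}, $\phi$ is continuous in $t$ and uniformly continuous in $(y,u)$,
uniformly in the other variables. With (B2), this implies (B1). The Lipschitz
dependence of $g$ on $x$ is missing from the display of (B2) in \cite{T}, but
it is used there, for instance in Lemma 3.5(ii). If $g$ is Lipschitz in $y$,
both (B3) and its unweighted version in \cite{T} amount to monotonicity of $f$.
If $d=1$, (B3) also holds whenever $f$ and $g$ are each monotone.
\end{remark}

Fix $0\le t\le\tau\le T$, $x\in\R^n$ and $u\in\cU[t,\tau]$. The state
$X=X^{t,x,u}$ solves
\[
 dX_s=b(s,X_s,u_s)\,ds+h^{ij}(s,X_s,u_s)\,d\langle B^i,B^j\rangle_s
 +\sigma(s,X_s,u_s)\,dB_s,\qquad X_t=x .
\]
It is standard \cite{P19} that $X\in M^p_G$, $X_s\in L^p_G(\Omega_s)$ and
$\|X\|_{S^p}\le C_p(1+|x|)$ for every $p\ge2$. The backward equation with
terminal value $\xi$ is
\begin{equation}\label{bsde}
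 Y_s=\xi+\int_s^\tau\phi(r,X_r,Y_r,Z_r,u_r)\cdot d\Lambda_r
 -\int_s^\tau Z_r\,dB_r-(K_\tau-K_s).
\end{equation}
Our terminal values will be continuous functions of $X_\tau$ of linear growth,
so it suffices to treat $\xi\in L^6_G(\Omega_\tau)$. We begin with the
approximation.

\begin{lemma}\label{approx}
There are Lipschitz generators $\phi_k$, indexed by the integers $k>L$, and
numbers $\eps_k\to0$ such that
\[
 |\phi_k|\le Cw,\qquad |\phi_k-\phi|\le\eps_kw^2,\qquad
 (-1)^k(\phi_k^\gamma-\phi^\gamma)\ge0\quad\text{for all }\gamma\in\Gamma .
\]
\end{lemma}

\begin{proof}
Define, entry by entry,
\begin{align*}
 \underline\phi_k(t,x,y,z,u)&=\inf_{q\in\R,\,v\in U}
   \{\phi(t,x,q,z,v)+k|y-q|+k|u-v|\},\\
 \overline\phi_k(t,x,y,z,u)&=\sup_{q\in\R,\,v\in U}
   \{\phi(t,x,q,z,v)-k|y-q|-k|u-v|\}.
\end{align*}
Since $|\phi(t,x,q,z,v)|\le Lw(x,y,z)+L|y-q|$, we have
$-Lw\le\underline\phi_k\le\phi\le\overline\phi_k\le Lw$ in each entry, and only
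points with $|y-q|+|u-v|\le2Lw/(k-L)$ matter in the infimum and supremum. As
$\phi$ is uniformly continuous on compact sets, both envelopes are continuous
and converge to $\phi$ locally uniformly. Their entries are $L$-Lipschitz in
$(x,z)$ and $k$-Lipschitz in $(y,u)$. Put
\[
 D_k=|\overline\phi_k-\underline\phi_k|,\qquad
 \phi_k=\underline\phi_k+(-1)^k(cD_k,0).
\]
The sign condition holds because $|(\underline\phi_k-\phi)^\gamma|\le cD_k$.
Moreover $|\phi_k-\phi|\le(1+c)D_k\le Cw$. For each $N$, the ratio
$|\phi_k-\phi|/w^2$ is therefore at most $C/N$ on $\{w>N\}$, and it tends to $0$
uniformly on the compact set $\{w\le N\}$. Hence its supremum $\eps_k$ tends to
$0$.
\end{proof}

The energy estimate compares two approximate solutions of one monotone
equation.

\begin{lemma}\label{energy}
Let $\psi(s,\omega,y,z)\in\R\times\mathbb S_d$ be measurable, $L$-Lipschitz in
$z$, and monotone in $y$ in the sense of {\rm(B3)}. Let
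$(Y,Z,K),(Y',Z',K')\in\mathfrak S^2_G$ and $a,a'\in M_G^2$ satisfy
\[
 dY=-a\cdot d\Lambda+Z\,dB+dK,\qquad dY'=-a'\cdot d\Lambda+Z'\,dB+dK' .
\]
Put $\delta_s=|a_s-\psi(s,Y_s,Z_s)|+|a'_s-\psi(s,Y'_s,Z'_s)|$. Then
\[
 \sup_{t\le s\le\tau}\E|Y_s-Y'_s|^2\le C\Big(\E|Y_\tau-Y'_\tau|^2
 +\|Y-Y'\|_{S^2}\,\Big\|\int_t^\tau\delta_s\,ds\Big\|_2\Big).
\]
\end{lemma}

\begin{proof}
Let $\hat Y=Y-Y'$, $\hat Z=Z-Z'$ and
$\lambda=2\mu+c^2L^2/\underline\sigma^2$. For every $\gamma\in\Gamma$,
\[
 2\hat Y(a-a')^\gamma\le2\mu\hat Y^2+2cL|\hat Y||\hat Z|+2c|\hat Y|\delta
 \le\lambda\hat Y^2+\langle\gamma\hat Z,\hat Z\rangle+2c|\hat Y|\delta .
\]
Since $K$ and $K'$ are non-increasing,
$\hat Y\,d(K-K')\ge\hat Y^+dK+\hat Y^-dK'$. It\^o's formula for
$e^{\lambda r}\hat Y_r^2$ thus gives
\[
 e^{\lambda s}\hat Y_s^2+M_\tau-M_s\le e^{\lambda\tau}\hat Y_\tau^2
 +2c\int_s^\tau e^{\lambda r}|\hat Y_r|\delta_r\,dr,
\]
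where $M=2\int_t^\cdot e^{\lambda r}
(\hat Y_r\hat Z_r\,dB_r+\hat Y_r^+dK_r+\hat Y_r^-dK'_r)$. The $dB$ integral is a
symmetric $G$-martingale because $\hat Y\hat Z\in H^1_G$, so $M$ is a
$G$-martingale by Lemma \ref{mart}. Conditioning at time $s$ shows that the
left side has $G$-expectation $e^{\lambda s}\E\hat Y_s^2$. The Cauchy--Schwarz
inequality on the right side completes the proof.
\end{proof}

By Lemma \ref{comp} and Theorem \ref{lip}, equation \eqref{bsde} with $\phi_k$
in place of $\phi$ has a solution
$(Y^{k,\xi},Z^{k,\xi},K^{k,\xi})\in\mathfrak S^5_G$ for each
$\xi\in L^6_G(\Omega_\tau)$.

\begin{proposition}\label{conv}
Assume {\rm(A)} and {\rm(B1)--(B4)}. Let $\xi,\xi'\in L^6_G(\Omega_\tau)$ and
$R=1+|x|+\|\xi\|_6+\|\xi'\|_6$. Then \eqref{bsde} has a unique solution
$(Y^\xi,Z^\xi,K^\xi)\in\mathfrak S^2_G$, and
\begin{equation}\label{rate}
 \|Y^{k,\xi}\|_{S^5}\le CR,\qquad
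 \sup_{t\le s\le\tau}\E|Y^{k,\xi'}_s-Y^\xi_s|^2
 \le C\big(\E|\xi'-\xi|^2+\eps_kR^3\big).
\end{equation}
The constant does not depend on $k,t,\tau,x,u,\xi,\xi'$.
\end{proposition}

\begin{proof}
Write $Y^k=Y^{k,\xi}$, $Z^k=Z^{k,\xi}$ and $w^k_s=w(X_s,Y^k_s,Z^k_s)$.

\emph{Step 1: bounds.} The process
$\theta_s=\phi_k(s,X_s,Y^k_s,Z^k_s,u_s)/w^k_s$ is bounded by $C$. The $k$-th
solution also solves the $G$-BSDE with generator $\theta_s\,w(X_s,y,z)$. This
generator is in $M^6_G$ by Lemma \ref{comp}, and its Lipschitz constant is
bounded independently of $k$. Theorem \ref{lip} gives
\begin{equation}\label{bound}
 \|Y^k\|_{S^5}+\|Z^k\|_{H^5}\le CR,\qquad\text{hence}\qquad
 \Big\|\int_t^\tau(w^k_s)^2ds\Big\|_2\le CR^2 .
\end{equation}
The same bounds hold for $\xi'$.

\emph{Step 2: convergence.} Apply Lemma \ref{energy} with
$\psi(s,y,z)=\phi(s,X_s,y,z,u_s)$. By Lemma \ref{approx} and \eqref{bound},
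\begin{equation}\label{cauchy}
 \sup_s\E|Y^{k,\xi'}_s-Y^{l,\xi}_s|^2
 \le C\big(\E|\xi'-\xi|^2+(\eps_k+\eps_l)R^3\big).
\end{equation}
Taking $\xi'=\xi$, we see that $(Y^k)$ is Cauchy in $M^2_G$. It is bounded in
$M^5_G$, so by H\"older's inequality it converges in $M^4_G$ to some $\bar Y$,
with $\|\bar Y\|_{M^4}\le CR$.

\emph{Step 3: existence.} Freeze $y$ at $\bar Y$. The generator
$\bar\psi(s,z)=\phi(s,X_s,\bar Y_s,z,u_s)$ is $L$-Lipschitz in $z$, and is in
$M^4_G$ by Lemma \ref{comp}. Let $(Y,Z,K)\in\mathfrak S^2_G$ be the solution
given by Theorem \ref{lip} for the data $(\xi,\bar\psi)$. We show that
$Y=\bar Y$ by applying Lemma \ref{energy} to $Y^k$ and $Y$, with
$\psi=\bar\psi$. If $L_l$ is the Lipschitz constant of $\phi_l$, then for every
$l$
\begin{align*}
 \delta_s&=|\phi_k(s,X_s,Y^k_s,Z^k_s,u_s)-\phi(s,X_s,\bar Y_s,Z^k_s,u_s)|\\
 &\le(\eps_k+\eps_l)(w^k_s)^2+L_l|Y^k_s-\bar Y_s|
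   +\eps_l\,w(X_s,\bar Y_s,Z^k_s)^2 .
\end{align*}
Consequently
\[
 \Big\|\int_t^\tau\delta_s\,ds\Big\|_2
 \le C(\eps_k+\eps_l)R^2+CL_l\|Y^k-\bar Y\|_{M^2}.
\]
Let $k\to\infty$ and then $l\to\infty$. Since $\|Y^k-Y\|_{S^2}$ is bounded, we
obtain $\sup_s\E|Y^k_s-Y_s|^2\to0$. Hence $Y=\bar Y$ in $M^2_G$, and $(Y,Z,K)$
solves \eqref{bsde}. Letting $l\to\infty$ in \eqref{cauchy} proves
\eqref{rate}.

Finally, two solutions of \eqref{bsde} have the same $Y$ by Lemma \ref{energy}
with $\delta=0$. They then have the same $Z$ and $K$, by uniqueness of the
semimartingale decomposition under each $P\in\mathcal P$ and non-degeneracy.
\end{proof}

\subsection{Problem formulation}

The backward semigroup and the cost are
\[
 \mathbb G^{t,x,u}_{t,\tau}[\xi]=Y^\xi_t,\qquad
 Y^{t,x,u}_t=\mathbb G^{t,x,u}_{t,T}[\Phi(X^{t,x,u}_T)].
\]
An essential infimum of a family in $L^2_G(\Omega_t)$ is an element of that
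space which is a q.s.\ lower bound of the family and dominates q.s.\ every other
such bound. The value function is
\begin{equation}\label{value}
 V(t,x)=\essinf_{u\in\cU[t,T]}Y^{t,x,u}_t .
\end{equation}
Essential infima need not exist in this setting \cite[Example 11]{HJ}, so the
existence of $V$ has to be proved. As in \cite{HJ},
$\cU^t[t,\tau]\subset\cU[t,\tau]$ denotes the controls built from the increments
of $B$ after $t$. They are the $U$-valued $M^2_G$-limits of adapted step
processes whose values are bounded Lipschitz functions of finitely many
increments $B_r-B_t$, $r\ge t$.

\subsection{Dynamic programming principle}

\begin{theorem}\label{dpp}
Assume {\rm(A)} and {\rm(B1)--(B4)}. The value function \eqref{value} exists,
and it is deterministic, continuous and of linear growth in $x$. For
$t\le\tau\le T$ and $x\in\R^n$,
\begin{equation}\label{dp}
 V(t,x)=\essinf_{u\in\cU[t,\tau]}
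   \mathbb G^{t,x,u}_{t,\tau}[V(\tau,X^{t,x,u}_\tau)]
 =\inf_{u\in\cU^t[t,\tau]}\mathbb G^{t,x,u}_{t,\tau}[V(\tau,X^{t,x,u}_\tau)],
\end{equation}
and the terms in the last infimum are constants.
\end{theorem}

For a Lipschitz generator, this statement is the theorem of Hu and Ji
\cite[Sections 4 and 5]{HJ}. In particular it holds for $\phi_k$, whose value
function we denote by $V_k$.

\begin{proof}
First take $\tau=T$ and $\xi=\xi'=\Phi(X_T)$ in \eqref{rate}, so that
$R\le C(1+|x|)$. For $u\in\cU^t[t,T]$, the cost $Y^{t,x,u}_t$ is an $L^2_G$-limit
of constants, hence a constant. For now, \emph{define} $V(t,x)$ as the infimum
of these constants. Since \eqref{rate} is uniform in $u$,
\begin{equation}\label{Vk}
 |V_k(t,x)|\le C(1+|x|),\qquad |V_k(t,x)-V(t,x)|^2\le C\eps_k(1+|x|)^3 .
\end{equation}
So $V$ is continuous and of linear growth, and $V(T,\cdot)=\Phi$.

Now let $\tau\in[t,T]$ and $u\in\cU[t,\tau]$. Take $\xi=V(\tau,X_\tau)$ and
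$\xi'=V_k(\tau,X_\tau)$, and put $J(u)=Y^\xi_t$ and $J_k(u)=Y^{k,\xi'}_t$. By
\eqref{rate}, \eqref{Vk} and the moment bounds for $X$,
\[
 \sup_{u\in\cU[t,\tau]}\E|J_k(u)-J(u)|^2\le C\eps_k(1+|x|)^3\longrightarrow0 .
\]
By the Lipschitz case, $V_k(t,x)\le J_k(u)$ q.s.\ for every $u$, and $V_k(t,x)$
is the infimum of the constants $J_k(u)$, $u\in\cU^t[t,\tau]$. Both statements
pass to the limit. Thus $V(t,x)$ is a lower bound of the family $\{J(u)\}$, and
it is the limit of a sequence of constants in that family. It is therefore the
essential infimum, which proves \eqref{dp}. The case $\tau=T$ identifies $V$
with \eqref{value}.
\end{proof}

\section{The viscosity solution of the HJB equation}\label{sec4}

The HJB equation is
\begin{equation}\label{hjb}
 \partial_tV+H(t,x,V,\partial_xV,\partial^2_{xx}V)=0
 \quad\text{on }[0,T)\times\R^n,\qquad V(T,\cdot)=\Phi .
\end{equation}
Here, with $b,h^{ij},\sigma$ evaluated at $(t,x,u)$,
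\begin{align*}
 H(t,x,v,p,A)&=\inf_{u\in U}
  \big\{G(F)+\langle p,b\rangle+f(t,x,v,\sigma^Tp,u)\big\},\\
 F^{ij}&=(\sigma^TA\sigma)_{ij}+2\langle p,h^{ij}\rangle
  +2g^{ij}(t,x,v,\sigma^Tp,u).
\end{align*}
By the formula for $G$, this is the continuous function
\begin{equation}\label{isaacs}
 H=\min_{u\in U}\max_{\gamma\in\Gamma}
 \Big\{\tfrac12\tr(\sigma\gamma\sigma^TA)+\langle p,b+\gamma_{ij}h^{ij}\rangle
 +\phi^\gamma(t,x,v,\sigma^Tp,u)\Big\}.
\end{equation}
A continuous function $W$ is a viscosity subsolution if $W(T,\cdot)\le\Phi$ and
$q+H(t,x,W(t,x),p,A)\ge0$ whenever $t<T$ and $(q,p,A)$ is in the parabolic
superjet of $W$ at $(t,x)$. Supersolutions are defined with subjets and the
opposite inequalities, and a solution is both \cite{CIL}.

Uniqueness requires a growth restriction, already for the heat equation. We use
the class $\Theta$ of \cite{BBP,BL}, which consists of the continuous functions
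on $[0,T]\times\R^n$ such that
\[
 |W(t,x)|\le\kappa\exp\big(\kappa\log^2(2+|x|)\big)\quad\text{for some }\kappa>0 .
\]
It contains every continuous function of polynomial growth.

\begin{theorem}\label{main}
Assume {\rm(A)} and {\rm(B1)--(B4)}. The value function \eqref{value} is the
unique viscosity solution of \eqref{hjb} in $\Theta$. Moreover, every
subsolution in $\Theta$ lies below $V$, and every supersolution in $\Theta$ lies
above $V$.
\end{theorem}

We use two known results for Lipschitz generators.

\begin{proposition}[\cite{HJ,BL}]\label{known}
Assume {\rm(A)}, and let $\Phi$ and the generator be Lipschitz.
\begin{itemize}
\item[\rm(i)] The value function is a viscosity solution of \eqref{hjb}.
\item[\rm(ii)] If $W\in\Theta$ is a subsolution and $W'\in\Theta$ is a
 supersolution of \eqref{hjb}, then $W\le W'$.
\end{itemize}
\end{proposition}

Part (i) is \cite[Theorem 26]{HJ}, which is also the starting point in \cite{T}.
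Part (ii) is the comparison theorem of Buckdahn and Li \cite{BL} for Isaacs
equations. That theorem covers the min-max, or max-min, over two compact sets of
\[
 \tfrac12\tr(\tilde\sigma\tilde\sigma^TA)+\langle p,\tilde b\rangle
 +\tilde f(t,x,v,\tilde\sigma^Tp,u,\gamma),
\]
for coefficients that are continuous and uniformly Lipschitz in $(x,y,z)$. The
Hamiltonian \eqref{isaacs} has this form, with
$\tilde\sigma=\sigma\gamma^{1/2}$, $\tilde b=b+\gamma_{ij}h^{ij}$ and
$\tilde f(t,x,y,z,u,\gamma)=\phi^\gamma(t,x,y,\gamma^{-1/2}z,u)$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $H_k$ be the Hamiltonian of $\phi_k$. By \eqref{isaacs} and Lemma
\ref{approx}, $H_k\to H$ locally uniformly, and
\[
 H_k\ge H\quad\text{for even }k,\qquad H_k\le H\quad\text{for odd }k .
\]
By Proposition \ref{known}(i), $V_k$ solves the equation with Hamiltonian $H_k$.
By \eqref{Vk}, $V_k$ and $V$ belong to $\Theta$, and $V_k\to V$ locally
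uniformly. Viscosity solutions are stable under locally uniform convergence of
solutions and Hamiltonians \cite[Section 6]{CIL}, so $V$ solves \eqref{hjb}.

Let $W\in\Theta$ be a subsolution of \eqref{hjb}. For even $k$ it is also a
subsolution for $H_k$, since $H_k\ge H$. Proposition \ref{known}(ii) gives
$W\le V_k$, and in the limit $W\le V$. Likewise, a supersolution $W\in\Theta$ is
a supersolution for $H_k$ when $k$ is odd. Hence $W\ge V_k$ for odd $k$, and
$W\ge V$.
\end{proof}

\section{Examples}\label{sec5}

\begin{example}
Let $U=[0,1]$, $g=0$ and $f(y,u)=-\operatorname{sgn}(y)\sqrt{u|y|}$. This
generator satisfies our assumptions with $\mu=0$. For each $u>0$, the difference
$f(y,u)-f(y,0)$ is unbounded in $y$, so the uniform continuity assumed in
\cite{T} fails.
\end{example}

\begin{example}\label{counter}
The weight $\gamma$ in (B3) cannot be omitted. Let $n=d=1$ and $\Gamma=\{2\}$,
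so that $\langle B\rangle_s=2s$. Take $b=h=\sigma=0$, $\Phi=0$, $g=\sqrt{|y|}$
and $f=-g$. Since $f+g=0$, all the assumptions printed in \cite{T} hold. However,
$\phi^\gamma=\sqrt{|y|}$. Equation \eqref{bsde} with $\tau=T$ and $\xi=0$ has the
two solutions $(0,0,0)$ and $((T-s)^2/4,0,0)$. Equation \eqref{hjb} becomes
\[
 \partial_tV+\sqrt{|V|}=0,\qquad V(T,\cdot)=0,
\]
which has the two bounded smooth solutions $0$ and $(T-t)^2/4$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BBP} Barles, G., Buckdahn, R., Pardoux, E.: Backward stochastic
differential equations and integral-partial differential equations.
Stochastics Stochastics Rep. {\bf 60}, 57--83 (1997)

\bibitem{BL} Buckdahn, R., Li, J.: Stochastic differential games and viscosity
solutions of Hamilton--Jacobi--Bellman--Isaacs equations. SIAM J. Control
Optim. {\bf 47}, 444--475 (2008). The comparison theorem is in Section 6 of
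arXiv:math/0702131

\bibitem{CIL} Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity
solutions of second order partial differential equations. Bull. Amer. Math.
Soc. {\bf 27}, 1--67 (1992)

\bibitem{DHP} Denis, L., Hu, M., Peng, S.: Function spaces and capacity related
to a sublinear expectation: application to $G$-Brownian motion paths. Potential
Anal. {\bf 34}, 139--161 (2011)

\bibitem{DE} Duffie, D., Epstein, L.: Stochastic differential utility.
Econometrica {\bf 60}, 353--394 (1992)

\bibitem{HJ} Hu, M., Ji, S.: Dynamic programming principle for stochastic
recursive optimal control problem driven by a $G$-Brownian motion. Stoch.
Process. Appl. {\bf 127}, 107--134 (2017); arXiv:1410.3538

\bibitem{HJPS1} Hu, M., Ji, S., Peng, S., Song, Y.: Backward stochastic
differential equations driven by $G$-Brownian motion. Stoch. Process. Appl.
{\bf 124}, 759--784 (2014)

\bibitem{HJPS2} Hu, M., Ji, S., Peng, S., Song, Y.: Comparison theorem,
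Feynman--Kac formula and Girsanov transformation for BSDEs driven by
$G$-Brownian motion. Stoch. Process. Appl. {\bf 124}, 1170--1195 (2014)

\bibitem{HW} Hu, M., Wang, F.: Ergodic BSDEs driven by $G$-Brownian motion and
applications. Stoch. Dyn. {\bf 18}, 1850050 (2018)

\bibitem{HWZ} Hu, M., Wang, F., Zheng, G.: Quasi-continuous random variables and
processes under the $G$-expectation framework. Stoch. Process. Appl.
{\bf 126}, 2367--2387 (2016)

\bibitem{LSM} Lepeltier, J.-P., San Mart\'{\i}n, J.: Backward stochastic
differential equations with continuous coefficient. Statist. Probab. Lett.
{\bf 32}, 425--430 (1997)

\bibitem{LZ} Li, R., Zhang, X.: $G$-BSDEs with time-varying monotonicity
condition. arXiv:2601.03006 (2026)

\bibitem{Liu} Liu, G.: Multi-dimensional BSDEs driven by $G$-Brownian motion and
related system of fully nonlinear PDEs. Stochastics {\bf 92}, 659--683 (2020)

\bibitem{P92} Peng, S.: A generalized dynamic programming principle and
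Hamilton--Jacobi--Bellman equation. Stochastics Stochastics Rep. {\bf 38},
119--134 (1992)

\bibitem{P19} Peng, S.: Nonlinear Expectations and Stochastic Calculus under
Uncertainty. Springer (2019)

\bibitem{PZ} Pu, J., Zhang, Q.: Dynamic programming principle and associated
Hamilton--Jacobi--Bellman equation for stochastic recursive control problem with
non-Lipschitz aggregator. ESAIM Control Optim. Calc. Var. {\bf 24}, 355--376
(2018)

\bibitem{S19} Song, Y.: Backward stochastic differential equations driven by
$G$-Brownian motion under a monotonicity condition. Chinese Ann. Math. Ser. A
{\bf 40}(2) (2019)

\bibitem{T} Tang, Q.: Stochastic recursive optimal control problem with
monotonicity conditions under $G$-framework. arXiv:2508.17731 (2025)

\bibitem{WZ} Wang, F., Zheng, G.: Backward stochastic differential equations
driven by $G$-Brownian motion with uniformly continuous generators. J. Theoret.
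Probab. {\bf 34}, 660--681 (2021)

\bibitem{WuZ} Wu, Z., Zhang, Q.: Viscosity solutions of
Hamilton--Jacobi--Bellman integro-differential equations with non-Lipschitz
running costs. arXiv:2611.31830 (2026)

\bibitem{ZDP} Zhuo, Y., Dong, Y., Pu, J.: Dynamic programming principle and
viscosity solutions of Hamilton--Jacobi--Bellman equations for stochastic
recursive control problem with non-Lipschitz generator. Appl. Math. Optim.
{\bf 82}, 851--887 (2020)

\end{thebibliography}
\end{document}
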